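# Technical Report

Claude

*Autonomous unpublished manuscript*

# Sharp Speed Limits for Mutation Strength Adaptation of the $(\mu/\mu_I,\lambda)$-ES with Large Populations on the High-Dimensional Sphere

**Abstract.** The $(\mu/\mu_I,\lambda)$-ES is studied on the $N$-dimensional sphere for $N\to\infty$, a fixed truncation ratio $\vartheta$, and $\sqrt N\ll\mu\le N^{O(1)}$. With an ideal mutation strength, the expected logarithmic distance to the optimizer falls by asymptotically $c_\vartheta\sqrt{2/N}$ per generation. It is determined which fraction of this speed the two standard adaptation methods can reach. For cumulative step-size adaptation (CSA), the supremum over all dampings and all cumulation constants $c\ge1/N$ is $1/2$. The bound follows from an inequality between speed and path length that holds for every control of the mutation strength, even one that knows the optimizer. For mutative self-adaptation ($\sigma$SA) with log-normal or normal sampling, the supremum over all learning parameters $\tau\le1$ is $1/\sqrt3$. In the worst case over the initial mutation strength, no other fixed sampling distribution with an exponential moment, applied on the scale $1/\sqrt N$, does better. In contrast, a CSA with $c=1$ gets arbitrarily close to the ideal speed once its target length is enlarged by a factor $1+O(1/\sqrt N)$.

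## 1 Introduction

A large population reduces the number of generations of an Evolution Strategy (ES) only if the mutation strength $\sigma$ is adapted well. Omeradzic and Beyer [OB24a] compared CSA and $\sigma$SA for large populations on the sphere. They found that the standard CSA variants work far from the best progress rate and that $\sigma$SA can be faster. This report determines how much of the gap can be closed by tuning either method.

The function $\|\mathbf y\|^2$ is minimized on $\mathbb R^N$, and $R=\|\mathbf y\|$. In each generation, $\lambda$ offspring $\mathbf y+\sigma\xi_l\mathbf z_l$ are sampled from independent standard normal vectors $\mathbf z_l$ and independent multipliers $\xi_l$. The mean over the $\mu$ best offspring is denoted by $\langle\cdot\rangle$, and a prime marks the next generation. The update is
$$\mathbf y'=\mathbf y+\sigma\mathbf u/\sqrt\mu,\qquad \mathbf u=\sqrt\mu\,\langle\xi\mathbf z\rangle .$$

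For $\xi\equiv1$, a *control* is any rule that chooses $\sigma>0$ from the past of the run. It may use the position of the optimizer. The path with cumulation constant $c$ is
$$\mathbf s'=(1-c)\mathbf s+\sqrt{c(2-c)}\,\mathbf u. \tag{1}$$
The CSA [Han98, HO01] with damping $D>0$ is the control
$$\sigma'=\sigma\exp\Big[\frac1D\Big(\frac{\|\mathbf s'\|}{E_\chi}-1\Big)\Big]. \tag{2}$$
Here $E_\chi\in[\sqrt N-1/\sqrt N,\sqrt N]$, which covers $\mathrm E\|\mathbf z\|$ and its usual approximation. All three CSA variants in [OB24a] have this form with $c\ge1/N$.

The $\sigma$SA sets $\sigma'=\sigma|\langle\xi\rangle|$. The modulus does not affect the law of the search points. With $n$ standard normal, the log-normal and normal operators are
$$\xi=\mathrm e^{\tau n}\qquad\text{and}\qquad\xi=1+\tau n,\qquad 0<\tau\le1. \tag{3}$$
More general operators will also be considered:
$$\xi=\exp\big(w/\sqrt{2N}\big). \tag{4}$$
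The law of $w$ is fixed and satisfies $\mathrm E\,\mathrm e^{\varepsilon|w|}<\infty$ for some $\varepsilon>0$. It may be biased, skewed, or discrete.

Throughout, $N\to\infty$ and
$$\mu/\lambda=\vartheta\in(0,1)\text{ is fixed},\qquad \mu/\sqrt N\to\infty,\qquad \mu\le N^{O(1)}. \tag{5}$$
Define $x_\vartheta$ by $\Pr(n\ge x_\vartheta)=\vartheta$, and let $c_\vartheta=\mathrm E[n\mid n\ge x_\vartheta]$. For a deterministic start with $R_0>0$, the *efficiency* is
$$\rho_G=\frac{\mathrm E\ln(R_0/R_G)}{kG},\qquad \rho_\infty=\limsup_{G\to\infty}\rho_G,\qquad k=c_\vartheta\sqrt{2/N}. \tag{6}$$
A strategy *guarantees* efficiency $\eta$ if there is a constant $C$ such that
$$\mathrm E\ln(R_0/R_G)\ge\eta kG-N^C \tag{7}$$
for all large $N$, all $G$, and all starts with $1\le\sigma_0N/R_0\le N$ and $\mathbf s_0=\mathbf 0$. In that case $\rho_\infty\ge\eta$ for these starts.

**Theorem 1.** *Assume (5).*

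*(a) Every control has $\rho_G\le1+o(1)$. Every $\eta<1$ is guaranteed by (2) with $c=D=1$ if $E_\chi$ is replaced by $(1+\beta k)E_\chi$ for a suitable constant $\beta$.*

*(b) The CSA has $\rho_\infty\le\frac12+o(1)$, uniformly in $c\in[1/N,1]$, $D>0$, and the start. Every $\eta<\frac12$ is guaranteed by some such CSA.*

*(c) The $\sigma$SA with either operator (3) has $\rho_\infty\le1/\sqrt3+o(1)$, uniformly in $\tau$ and the start. No operator (4) guarantees an efficiency above $1/\sqrt3$. Every $\eta<1/\sqrt3$ is guaranteed by the log-normal operator with a suitable $\tau$.*

The closest earlier work is [OB24a], continued in [OB24b]. Its steady-state approximation gives the efficiency $1-\gamma^2$, where $\gamma$ is the mutation strength relative to the largest one with positive progress. The CSA formula obtained there always yields $\gamma>1/\sqrt2$, so it suggests the value $1/2$. However, it neglects fluctuations and assumes high damping. For the $\sigma$SA it yields $1-\gamma^2=N\tau^2$, which shows no limit below one, although the experiments there show a loss of progress for $\tau>0$. The scale $1/\sqrt N$ in (4) is the one identified in [Bey01, Mey07, OB24a].

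Beyer and Arnold [BA03] pointed out that perpendicular consecutive steps, the design goal of the CSA, need not be optimal under recombination. In [TT10], the speed-up of common rules is bounded through the largest possible decrease of $\sigma$ in one generation. That argument gives no restriction when $D$ may be arbitrarily small.

Rigorous results are available for the one-generation gain [AAH20] and for cumulation on linear functions [CAH12]. Linear behavior has been proved for the self-adaptive $(1,\lambda)$-ES [Aug05] and for step-size rules without cumulation [TAH23, Gis26]. These works do not determine the best speed of an adaptation method over its parameters.

Sec. 2 provides one-generation estimates that hold for all mutation strengths. The CSA is treated in Sec. 3 and the $\sigma$SA in Sec. 4. Sec. 5 summarizes the results and their limits.

## 2 Sphere Progress Rate with Uniform Error Bounds

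In this section the current state is fixed. Set $\mathbf e=-\mathbf y/R$ and
$$a=\frac R\sigma,\qquad X=a\sqrt\mu,\qquad v=\sqrt{1+\frac{2a^2}N},\qquad \ell=\frac12\ln\Big(1+\frac N{X^2}\Big).$$
Write $\mathbf z=z_1\mathbf e+\mathbf z_\perp$ and $\mathbf u=A\mathbf e+B\mathbf d$, where $B>0$ and $\mathbf d\perp\mathbf e$ is a unit vector. The quantities of interest are
$$X_+=\|X\mathbf e-\mathbf u\|,\qquad \delta=\ln\frac R{R'}=\ln\frac X{X_+},\qquad \Theta=\ln\frac{\sigma'}\sigma .$$

The notation $Z=O_*(f)$ means that for every fixed $p$ one has $\|Z\|_{L^p}\le C_pf$ for all large $N$. All estimates are uniform in $a>0$. By Hölder's inequality, such bounds can be multiplied.

By symmetry, $\mathbf d$ is uniform on the unit sphere of $\mathbf e^\perp$. It is independent of $A$, $B$, the multipliers, and the fitness values. A coordinate $d_1$ of $\mathbf d$ satisfies $d_1=O_*(k)$, $1/(1-|d_1|)=O_*(1)$, and
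$$\mathrm E(1-d_1^2)^s=1-\frac{s+o(1)}N\qquad\text{for fixed }s\in\mathbb R. \tag{8}$$

All multipliers of Sec. 1 satisfy $\xi=O_*(1)$ and $\mathrm E|\xi|^{-1/2}=O(1)$. They are called *narrow with limit $w$* if $\xi-1=O_*(k)$ and $\sqrt{2N}(\xi-1)\to w$ in law. This includes $\xi\equiv1$, the operators (4), and the operators (3) with $\tau\sqrt N\to t<\infty$. In the last case $w$ is centered normal with variance $2t^2$.

Let $r$ be the $(\mu+1)$-th smallest of the numbers $\|\xi_l\mathbf z_l-a\mathbf e\|$. Given $r$, the selected offspring in random order are independent copies of $(\xi,\mathbf z)$ conditioned on
$$\mathcal B=\{\|\xi\mathbf z-a\mathbf e\|<r\}.$$
The probability $U$ of $\mathcal B$ has the law $\mathrm{Beta}(\mu+1,\lambda-\mu)$. Hence $U\to\vartheta$ in probability, $1/U=O_*(1)$, and $\Pr(U\le x)\le2^\lambda x^\mu$. Define
$$K=\mathrm E[\xi z_1\mid\mathcal B]/a,\qquad \kappa=\mathrm EK,\qquad \nu=A-KX .$$

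**Lemma 1.** *For all multipliers of Sec. 1 the following holds.*

*(i) One has $0<K<1$, $K=O_*(k/v)$, $\nu=O_*(1)$, $\mathrm E[\nu\mid r]=0$, and*
$$K=1-\frac{\mathrm E[\|\mathbf z_\perp\|^2\mid\mathcal B]}{N-1}. \tag{9}$$

*(ii) Both $\sqrt N/B$ and $\sqrt{X^2+N}/X_+$ are $O_*(1)$.*

*(iii) One has $\mathrm E\delta\le\kappa+O(k^2)$.*

*(iv) For narrow multipliers, $B^2=N+O_*(\sqrt N)$ and*
$$X_+^2=(X^2+N)\big(1+O_*(k/v)\big),\qquad \mathrm EX_+^2=X^2\big(1-2\kappa+O(k^2/v^2)\big)+N+O(\sqrt N), \tag{10}$$
$$\delta=-\ell+O_*(k),\qquad \mathrm E\delta=\kappa-\ell+O(k^2+k\ell). \tag{11}$$

*Proof.* (i) A smooth function $f$ of $\|\xi\mathbf z-a\mathbf e\|^2$ satisfies $(\xi z_1-a)\partial_{z_2}f=\xi z_2\partial_{z_1}f$. Multiplying by $z_2$ and using Gaussian integration by parts gives
$$\mathrm E[\xi z_1f]=a\,\mathrm E[(1-z_2^2)f].$$
By approximation this holds for the indicator of $\mathcal B$. This proves (9) and $K<1$. The reflection $z_1\mapsto-z_1$ shows $K>0$.

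The Cauchy–Schwarz inequality yields $K^2\le2/((N-1)U)$ and $a^2K^2\le\mathrm E\xi^2/U$. Thus $K=O_*(k/v)$. Given $r$, the variable $\nu$ is a normalized sum of independent centered terms. The Marcinkiewicz–Zygmund inequality gives $\mathrm E[|\nu|^p\mid r]\le C_p/U$.

(ii) Write $B\mathbf d=\sum_{i\le\mu}\varrho_i\mathbf d^{(i)}$, where the $\varrho_i$ are the selected values of $|\xi|\|\mathbf z_\perp\|/\sqrt\mu$. Given these values, the directions $\mathbf d^{(i)}$ are independent and uniform. Put $\varrho^2=\sum_i\varrho_i^2$. For fixed $p$, large $N$, $\mathbf x\perp\mathbf e$, and $t\ge0$, one has
$$\mathrm E\big(\|\mathbf x+\varrho_i\mathbf d^{(i)}\|^2+t\big)^{-p}\le\big(\|\mathbf x\|^2+t+\varrho_i^2/2\big)^{-p}.$$
To see this, let $S=\|\mathbf x\|^2+\varrho_i^2+t$ and $y=2\varrho_i\|\mathbf x\|/S\le1$. By Taylor's formula, the left side is
$$S^{-p}\,\mathrm E(1+yd_1)^{-p}\le S^{-p}(1+C_py^2/N).$$
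Moreover $y^2\le4\varrho_i^2/S$, and the right side is at least $S^{-p}(1+p\varrho_i^2/(2S))$.

Iterating this inequality bounds the conditional mean of $B^{-2p}$ by $(\varrho^2/2)^{-p}$. If $\varrho\le x\sqrt N$, then at least $\mu/2$ offspring have $|\xi|\|\mathbf z_\perp\|\le x\sqrt{2N}$. This event has probability at most $2^\lambda(C\sqrt x)^{\mu/2}\le(C'x)^{\mu/4}$. Hence $\sqrt N/B=O_*(1)$.

Since $X_+\ge B$, it remains to bound $X/X_+$. If $K\le\frac12$, then $X\le2X_++2|\nu|$. If $K>\frac12$, then $X\le2\sqrt\mu\,aK=O_*(\sqrt\mu)$ and $U\le8/(N-1)$. The latter event has probability at most $\mathrm e^{-\mu}$, so $X\mathbf 1_{K>1/2}=O_*(1)$.

(iii) If $X\le\varepsilon_0\sqrt N$ with a small constant $\varepsilon_0$, then $\mathrm E\delta\le\ln\mathrm E[X/B]\le0$. Otherwise $x=A/X$ is $O_*(k)$ and has mean $\kappa$. The claim then follows from
$$\delta\le x+(2+4X/X_+)x^2 .$$
For $|x|\le\frac12$ this inequality follows from $\delta\le-\ln(1-x)$, and for $|x|>\frac12$ from $\delta\le X/X_+$.

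(iv) Every function $Z$ of an offspring satisfies $\mathrm E|\langle Z\rangle|^p\le\mathrm E|Z|^p/\vartheta$. Hence $\varrho^2=N+O_*(\sqrt N)$. Given the $\varrho_i$, the difference $B^2-\varrho^2$ is a sum of the martingale increments $2\varrho_j\mathbf d^{(j)}\cdot\sum_{i<j}\varrho_i\mathbf d^{(i)}$. Their $L^p$-norms are at most $C_p\varrho_j\varrho/\sqrt N$ by the Kahane–Khintchine inequality. Burkholder's inequality bounds the norm of the sum by $C_p\varrho^2/\sqrt N$, which proves the claim on $B^2$.

Now (10) follows from (i) and $X_+^2=((1-K)X-\nu)^2+B^2$. Finally, let $\Delta=X_+^2/(X^2+N)-1$, so that $\delta=-\ell-\frac12\ln(1+\Delta)$. Then (11) follows from (ii), (10), and the bounds
$$|\ln(1+\Delta)-\Delta|\le\frac{\Delta^2}{1+\Delta},\qquad \frac N{X^2+N}\le2\ell.\qquad\square$$

Since $R'\ge\sigma B/\sqrt\mu$ and $\mathrm E\ln B\ge0$ for large $N$, the distance cannot decrease faster than the mutation strength:
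$$\mathrm E\ln R_{G+1}\ge\mathrm E\ln\sigma_G-\tfrac12\ln\mu. \tag{12}$$

Next, the mean contractions of $R$ and $\sigma$ are evaluated. Let $n$ be standard normal and independent of $w$. Let $\mathcal S_v$ be the event that $w+vn$ lies below its $\vartheta$-quantile, and set
$$F(v)=-\frac{\mathrm E[n\mid\mathcal S_v]}{c_\vartheta v},\qquad \Psi(v)=-\frac{\mathrm E[w\mid\mathcal S_v]}{2c_\vartheta}. \tag{13}$$
Both functions are bounded and continuous on $[1,\infty)$. One has $vF(v)\le1$, and $vF(v)\to1$ as $v\to\infty$. For centered normal $w$ with variance $2t^2$, including $t=0$,
$$F(v)=\frac1{\sqrt{v^2+2t^2}},\qquad \Psi(v)=t^2F(v). \tag{14}$$

**Lemma 2.** *For narrow multipliers, $vK/k-vF(v)\to0$ in every $L^p$. Under $\sigma$SA they also satisfy $\Theta=O_*(k)$ and $\mathrm E\Theta=-k\Psi(v)+o(k)$. For the operators (3) with $\tau\sqrt N\to\infty$, one has $\kappa=o(k)$.*

*Proof.* The following observation is used. Let $f_N$ be an increasing affine function of $\|\xi\mathbf z-a\mathbf e\|^2$, and let $Z_N=O_*(1)$ be a function of the offspring. Suppose that $(Z_N,f_N)\to(Z,f)$ in law and that $f$ has no atoms. Then
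$$\mathrm E[Z_N\mid\mathcal B]\to\mathrm E[Z\mid f\text{ is below its }\vartheta\text{-quantile}]\quad\text{in every }L^p. \tag{15}$$
Indeed, the distribution functions of $f_N$ converge uniformly and $U\to\vartheta$, which gives convergence in probability. Moreover, the left side is $O_*(1)$.

For uniformity in $a$, it suffices to consider sequences along which $v$ converges in $[1,\infty]$. Put $\Gamma_N=(\|\mathbf z_\perp\|^2-N+1)/\sqrt{2N}$ and $w_N=\sqrt{2N}(\xi-1)$. In the narrow case,
$$f_N=\frac{\|\xi\mathbf z-a\mathbf e\|^2-a^2-N}{v\sqrt{2N}}=\frac{w_N+\Gamma_N}v-\sqrt{1-v^{-2}}\,z_1+o_P(1),$$
and $\Gamma_N$ tends to a standard normal variable $\Gamma$ independent of $(w,z_1)$.

If the limit of $v$ is finite, then $f=w/v+n$ with $\mathrm E[\Gamma\mid n,w]=n/v$. So (9) and (15) give $K/k\to F(v)$. If $v\to\infty$, then $f=-z_1$. So $aK\to c_\vartheta$, which is equivalent to $vK/k\to1$. In both cases, $Z_N=w_N$ gives $\mathrm E\langle\xi\rangle=1-k\Psi(v)+o(k)$.

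To pass to the logarithm, note that $|\langle\xi\rangle-1|>\frac12$ has probability $O(N^{-p})$ for every $p$. Thus $\Theta=\langle\xi\rangle-1+O_*(k^2)$, provided that $\Theta=O_*(1)$. For exponential operators this follows from $\langle\xi\rangle^{-1}\le\langle\xi^{-1}\rangle$. For the narrow normal operator, a union bound over the selected sets gives
$$\Pr(|\langle\xi\rangle|\le x)\le2^{\lambda+1}x\,\frac{\sqrt\mu}\tau\,\mathrm e^{-\mu/(8\tau^2)}\le x\qquad(x\le\tfrac12).$$

Finally, let $\tau\sqrt N\to\infty$. Dividing by $N\tau+a$ instead of $v\sqrt{2N}$ gives
$$f_N=\theta\,\frac{\xi^2-1}\tau-2(1-\theta)\xi z_1+o_P(1),\qquad\theta=\frac{N\tau}{N\tau+a}.$$
Along subsequences on which $\theta$ and $\tau$ converge, the limit has no atoms and is independent of $\Gamma$. Now (9) and (15) give $K/k\to0$. $\square$

For $\xi\equiv1$, the two lemmas give $\mathrm E\delta\le k+o(k)$. This proves the upper bound in Theorem 1(a). All guarantees will be derived from the next lemma, in which $Y=kX^2/N$.

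**Lemma 3.** *Let the multipliers be narrow.*

*(i) If $\tilde\Theta\le\Theta$ and $\mathrm e^{-2\tilde\Theta}=1+O_*(k)$, then*
$$\mathrm EY'\le Y\big(\mathrm E\,\mathrm e^{-2\tilde\Theta}-2\kappa+O(k^2/v)\big)+k+O(k^2).$$

*(ii) Suppose that for some constant $C_0>0$ one has $\mathrm E[\Theta+C_0(Y'-Y)]\le-\eta k$ for all large $N$ and all $a$. Then efficiency $\eta$ is guaranteed.*

*Proof.* Part (i) follows from $X'=X_+\mathrm e^{-\Theta}$ and (10). For (ii), use $\ln(R_G/R_0)=\ln(\sigma_G/\sigma_0)+\frac12\ln(Y_G/Y_0)$ and $\frac12\ln(C_0Y_G)\le C_0Y_G$. Summing the drift gives
$$\mathrm E\ln(R_G/R_0)\le-\eta kG+C_0Y_0-\tfrac12\ln(C_0Y_0).$$
For the starts in (7), both $Y_0$ and $1/Y_0$ are polynomially bounded. $\square$

## 3 Cumulative Step-Size Adaptation

In this section $\xi\equiv1$. Sec. 3.1 states an inequality between speed and path length and derives the CSA bound from it. The inequality is proved in Secs. 3.2 and 3.3. Sec. 3.4 shows that the bound is sharp and that a larger target length removes it.

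### 3.1 Speed and Path Length

Let $L_G=\frac1G\sum_{g<G}\mathrm E\|\mathbf s_g\|/\sqrt N$ be the mean relative length of the path (1).

**Theorem 2.** *Assume (5). For every $\varepsilon>0$ and all large $N$, the following holds for every $c\in[1/N,1]$, every control, and every start. For all sufficiently large $G$,*
$$\rho_G\le\frac12+\frac{1/2+c/k}{2-c}\,(L_G-1)_++\varepsilon. \tag{16}$$

The control need not use the path, and no steady state is assumed.

The upper bound in Theorem 1(b) follows directly. By (2),
$$\Theta\ge\frac1D\Big(\frac{\|\mathbf s'\|}{\sqrt N}-1\Big). \tag{17}$$
If $\rho_{G+1}\ge0$, then (12) bounds $\mathrm E\ln\sigma_G$ from above independently of $G$. Summing (17) gives $L_{G+1}\le1+O(1/G)$ for fixed $N$ and $D$. Hence (16) yields $\rho_\infty\le\frac12+\varepsilon$. The squared-length rule $\Theta=(\|\mathbf s'\|^2/N-1)/(2D)$ of [Arn02] also satisfies (17) and obeys the same bound.

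### 3.2 Evolution Equations of the Path

The path is split into radial and lateral parts, as in [Arn02, OB24a]. Selection feeds the radial part, and each turn of the direction $\mathbf e$ converts some of it into lateral length. The proof bounds this conversion from below for arbitrary sequences of turning angles.

**Conventions.** Write $\overline Z=\frac1G\sum_{g<G}\mathrm EZ_g$. The average of an indicator is called a frequency. Bounds of type $O_*$ hold conditionally on the past. Terms that are $O(1/G)$ for fixed $N$ are absorbed into the errors by taking $G$ large.

Since $\rho_G\le1+o(1)$, it may be assumed that $L_G\le4$ and $\rho_G\ge\frac12$. Then (11) gives
$$\overline\ell\le k/2+o(k),\qquad k\rho_G=\overline\kappa-\overline\ell+o(k). \tag{18}$$
Put $q=1-c$, $b=\sqrt{1-q^2}$, and $\varpi=k/(c+k)$. Errors of size $o(\varpi)$ in $L_G$ will be harmless. Since $b\ge\sqrt c\ge\max(c,N^{-1/2})$, one has $k\le k/b=O(\varpi)$.

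**Turning angles.** The new radial direction is $\mathbf e'=\cos\alpha\,\mathbf e-\sin\alpha\,\mathbf d$, where $\cos\alpha=(X-A)/X_+$ and $\sin\alpha=B/X_+$. Define the acute angle $\alpha^0$ by $\cos\alpha^0=\mathrm e^{-\ell}$, so that $\sin^2\alpha^0\le2\ell$. Lemma 1 gives
$$(\sin\alpha/\sin\alpha^0)^{\pm1}=1+O_*(k),\qquad\cos\alpha=\cos\alpha^0+O_*(k).$$
Since $X-A\ge-|\nu|$, one also has $1/(1+\cos\alpha)\le2+2\nu^2/B^2=O_*(1)$. The identities $\tan\frac\alpha2=\sin\alpha/(1+\cos\alpha)$ and $1-\cos\alpha=\sin\alpha\tan\frac\alpha2$ now yield
$$\tan\tfrac\alpha2=\tan\tfrac{\alpha^0}2\,(1+O_*(k)),\qquad \cos\alpha-\cos\alpha^0=(1-\cos\alpha^0)\,O_*(k). \tag{19}$$

To avoid obtuse angles, let $\omega=\max(\cos\alpha,\frac12\mathrm e^{-\ell})$ and $\hat\alpha=\arccos\omega$. A step is *irregular* if $\hat\alpha\ne\alpha$. The angle $\hat\alpha\le\alpha$ lies between $\alpha^0$ and $\alpha$. By (19), $\alpha-\alpha^0=\sin\alpha^0\,O_*(k)$. Also $\tan^2(\alpha^0/2)=\tanh(\ell/2)\le\ell/2$. Therefore
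$$\sin\hat\alpha=\sin\alpha^0(1+O_*(k)),\qquad \cos\alpha-\omega=\sin\alpha\;O_*(k),\qquad \overline{\tan^2(\hat\alpha/2)}\le(1+o(1))\,\overline\ell/2. \tag{20}$$

Both the indicator of an irregular step and $(-\ln\omega-\ell)_+$ are at most $\min(1,2|\mathrm e^\ell\cos\alpha-1|)$. By (19), their conditional means are at most $\min(1,Ck(\mathrm e^\ell-1))\le C'\ell/\ln N$. Consequently,
$$\text{irregular steps have frequency }o(k),\qquad \overline{-\ln\omega}\le(1+o(1))\,\overline\ell. \tag{21}$$

**Lateral part.** Let $\mathbf p=\mathbf s/(b\sqrt N)$, so that $\mathbf p'=q\mathbf p+\mathbf u/\sqrt N$. Set
$$S=\mathbf p\cdot\mathbf e,\qquad m=\|\mathbf p-S\mathbf e\|,\qquad \zeta=\mathbf p\cdot\mathbf d=md_1,$$
$$h=qS+A/\sqrt N,\qquad \iota=h\sin\alpha+(B/\sqrt N)\cos\alpha .$$
A rotation in the plane of $\mathbf e$ and $\mathbf d$ gives the exact equations
$$S'=h\cos\alpha-(q\zeta+B/\sqrt N)\sin\alpha,\qquad m'^2=q^2(m^2-\zeta^2)+(\iota+q\zeta\cos\alpha)^2. \tag{22}$$

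Let $\mathrm E_{\mathbf d}$ denote averaging over $\mathbf d$ alone, and put $\tilde m^2=q^2m^2+\iota^2$. Then $m'^2=\tilde m^2+2q\zeta\iota\cos\alpha-q^2\zeta^2\sin^2\alpha$. The inequality $\sqrt{1+x}\ge1+x/2-x^2/2$ for $x\ge-1$ gives
$$\mathrm E_{\mathbf d}m'\ge\tilde m-\frac{C\iota^2}{N\tilde m}-\frac{Cqm\sin^2\alpha}N .$$
The first two terms together are at least $(q^2m^2+(1-2C/N)\iota^2)^{1/2}$. Since $q^2+b^2=1$, the Cauchy–Schwarz inequality yields
$$\frac{\mathrm E_{\mathbf d}m'-q^2m}b\ge\Big(1-\frac{2C}N\Big)|\iota|-\frac{Cqm\sin^2\alpha}{bN}. \tag{23}$$

Call a step *large* if $qbm>\ln N$. Since $b\,\overline m\le L_G\le4$, large steps have frequency $o(1)$. For them, use $m'\ge qm\sqrt{1-d_1^2}$ instead of (23). With (8) and $c\ge1/N$, this gives
$$\mathrm E_{\mathbf d}m'-q^2m\ge qm\,(c-0.6/N)\ge0.2\,b^2qm\ge b .$$

Let $I$ be the indicator that a step is neither large nor irregular. For fixed $N$, the mean $\mathrm Em_G$ is bounded because $\|\mathbf u\|\le\sqrt\mu\max_l\|\mathbf z_l\|$. Hence the left side of (23) has average $b\,\overline m+O(1/G)$. On steps that are not large, the last term of (23) contributes $O(k\ln N/(cN))=o(\varpi)$. Using (21) and $1/N=o(\varpi)$, one obtains
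$$L_G-1\ge\overline{I(\iota-1)}-o(\varpi). \tag{24}$$

**Radial part.** Put $j=KX/\sqrt N>0$ and define
$$\begin{aligned}
H_g&=q\omega_{g-1}H_{g-1}+j_g, & Q_{g+1}&=q\omega_gQ_g+\sin\hat\alpha_g,\\
Z_g&=q\omega_{g-1}Z_{g-1}+\nu_g/\sqrt N, & V_{g+1}&=q\omega_gV_g+\sin\hat\alpha_g-(B_g/\sqrt N)\sin\alpha_g,\\
&& W_{g+1}&=q\omega_gW_g-q\zeta_g\sin\alpha_g+h_g(\cos\alpha_g-\omega_g).
\end{aligned}$$
The initial values are $\omega_{-1}=H_{-1}=1$, $Z_{-1}=Q_0=W_0=0$, and $V_0=S_0-1$. Induction with (22) shows that $h=H+Z+q(V+W-Q)$. Let
$$T=1-\omega+qQ\sin\hat\alpha\ge0 .$$
On steps with $I=1$ one then has
$$\iota-1=H\sin\hat\alpha-T+(B/\sqrt N-1)\,\omega+(Z+qV+qW)\sin\hat\alpha. \tag{25}$$

### 3.3 Averaging of the Evolution Equations

The four terms of (25) are estimated in turn.

**First term.** The claim is
$$(c+\overline\ell)\,\overline{IH\sin\hat\alpha}\ge\overline\kappa-(1-c/2)(k-\overline\kappa)-o(k). \tag{26}$$
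Set $x=j/H$ and $\theta=I\min(1,j\sin\hat\alpha/k)$, so that $IH\sin\hat\alpha\ge k\theta/x$. By (20), $j\sin\hat\alpha=K\mathrm e^{-\ell}(1+O_*(k))$. By Lemma 2, $K/k-1/v\to0$ in $L^2$, and $1/v\le1$. Since $\overline I\to1$ and $\overline\ell\to0$, it follows that $\overline\theta=\overline\kappa/k+o(1)$. For $c=1$ one has $x=1$, and (26) follows.

Now let $c<1$. Then $1-x_g=q\omega_{g-1}H_{g-1}/H_g$. After taking logarithms, the factors $H$ telescope, and $\mathrm EH_g$ is bounded for fixed $N$. By (21), there is a number $x_*<1$ with
$$\overline{-\ln(1-x)}\le-\ln(1-x_*),\qquad c\le x_*\le(1+o(1))(c+\overline\ell).$$
Put $\Lambda=(1-x_*)/x_*^2$. The convex function $1/x-\Lambda\ln(1-x)$ is minimal at $x_*$. Since $0\le\theta\le1$, this implies
$$\frac\theta x-\Lambda\ln(1-x)\ge\theta\Big(\frac1{x_*}-\Lambda\ln(1-x_*)\Big).$$
Average this inequality and use $-(1-x_*)\ln(1-x_*)\le x_*-x_*^2/2$. The result is
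$$x_*\,\overline{\theta/x}\ge\overline\theta-(1-c/2)(1-\overline\theta),$$
which proves (26).

**Second term.** The vector $(Q',1-T)$ is a rotation of $(qQ,1)$ by the angle $\hat\alpha$. Hence
$$2T=T^2+Q'^2-q^2Q^2,\qquad T=(qQ+Q')\tan(\hat\alpha/2).$$
Let $\Delta=\overline{\tan^2(\hat\alpha/2)}$. Since $Q_0=0$, one has $\overline{Q^2}\le\overline{Q'^2}$. The two identities therefore give
$$2\overline T\ge\overline T^{\,2}+b^2\,\overline{Q'^2},\qquad \overline T^{\,2}\le(2-c)^2\,\overline{Q'^2}\,\Delta .$$
Eliminating $\overline{Q'^2}$ yields $\overline T\le2(2-c)\Delta/(c+(2-c)\Delta)$. By (18) and (20),
$$(c+\overline\ell)\,\overline T\le(2-c)\,\overline\ell+o(k). \tag{27}$$

**Third term.** Equation (9) gives $\mathrm EB^2=(N-1)(1-\kappa)$, conditionally on the past. By Lemma 1(iv), $B/\sqrt N-1$ is $O_*(k)$, so its conditional mean is $-\kappa/2+O(k^2)$. Since $\overline{(1-I\omega)^2}=o(1)$, it follows that
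$$\overline{I\omega\,(B/\sqrt N-1)}=-\overline\kappa/2+o(k). \tag{28}$$

**Fourth term.** The claim is
$$\overline{I\,(|Z|+q|V|+q|W|)\sin\hat\alpha}=o(k/b)=o(\varpi). \tag{29}$$
The $\nu_g$ are martingale differences, so $\mathrm EZ_g^2\le Ck^2/b^2$. Together with $\overline{\sin^2\hat\alpha}=O(k)$, this settles $Z$.

By (20), the inputs of the recursion for $V$ have average modulus $O(k^{3/2})$. An input of modulus one at time $i$ contributes to $\sum_g|V_g|\sin\hat\alpha_g$ at most
$$\sum_{g>i}q^{g-i-1}\,\omega_{i+1}\cdots\omega_{g-1}\sin\hat\alpha_g\le\frac1b .$$
This follows from the Cauchy–Schwarz inequality, because $\sum_{g>i}(\omega_{i+1}\cdots\omega_{g-1})^2(1-\omega_g^2)\le1$. The initial value contributes $O(1/G)$ to the average. This settles $V$.

For $W$, only the first moment of $m$ is available, so a weighted potential is used. Assume $q>0$ and put
$$M=1+bm,\qquad \Omega=W^2/M^{5/4}.$$
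By (22), $M'\ge qM\sqrt{1-d_1^2}$. By (8) and $c\ge1/N$, one has $q^{3/4}\,\mathrm E(1-d_1^2)^{-5/8}\le1$ for large $N$.

On a regular step, $W'=q(\omega W-md_1\sin\alpha)$. The symmetry of $d_1$ gives
$$\mathrm E_{\mathbf d}\Omega'\le\omega^2\Omega+C(k/b)^2M^{3/4}\sin^2\alpha .$$

On an irregular step, $\omega\le\frac12$. Equation (22) shows that
$$|h|\sin\alpha\le m'+q|\zeta|+B/\sqrt N,\qquad q|\zeta|\le m'|d_1|/\sqrt{1-d_1^2}.$$
By (20), the input of the recursion for $W$ thus has modulus at most $(k/b)M'J$ with $J=O_*(1)$. Hence
$$\mathrm E_{\mathbf d}\Omega'\le\Omega/2+2(k/b)^2\,\mathrm E_{\mathbf d}\big[M'^{3/4}J^2\big].$$

In both cases, the coefficient of $\Omega$ is at most $1-\frac12\sin^2\hat\alpha$. The averages $\overline M$ and $\overline{M'}$ are bounded. Summation, Hölder's inequality, and (21) give
$$\overline{\Omega\sin^2\hat\alpha}\le C(k/b)^2\Big[\big(\overline{\sin^8\alpha}\big)^{1/4}+\big(\overline{J^8\mathbf 1_{\rm irregular}}\big)^{1/4}\Big]\le C'(k/b)^2k^{1/8}.$$
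If $I=1$, then $q|W|\le(1+\ln N)\sqrt\Omega$. So the contribution of $W$ is $O((k/b)k^{1/16}\ln N)$, and (29) is proved.

**Proof of Theorem 2.** Insert (25) into (24) and multiply by $c+\overline\ell$. Errors $o(\varpi)$ become $o(k)$. Using $IT\le T$ and (26)–(29), one gets
$$\begin{aligned}(c+\overline\ell)(L_G-1)&\ge\overline\kappa-\Big(1-\frac c2\Big)(k-\overline\kappa)-(2-c)\overline\ell-\frac{c\,\overline\kappa}2-o(k)\\&=(2-c)\Big(\overline\kappa-\overline\ell-\frac k2\Big)-o(k).\end{aligned}$$
With (18) and $L_G\le4$, this yields (16). $\square$

### 3.4 Attainable Efficiencies of the CSA

**Proposition 3.** *Fix $D>0$ and $\beta\ge0$. Consider (2) with $c=1$ and target length $(1+\beta k)E_\chi$. Let $\eta_*\in(0,1)$ solve*
$$D\eta_*+\frac1{4(1-\eta_*)}=\beta+\frac12. \tag{30}$$
*Under (5), every efficiency $\eta<\eta_*$ is guaranteed.*

*Proof.* Define
$$\psi(Y)=\frac{\beta+(1-Y)/2}D,\qquad P(Y)=1-2Y+2Y\psi(Y),\qquad Y_*=\frac1{2(1-\eta_*)}.$$
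Then $\psi(Y_*)=\eta_*$ and $P(Y_*)=0$. The polynomial $P$ is concave with $P(0)=1$, so its slope at $Y_*$ is negative. Choose $C_0>0$ such that $C_0P$ has slope $-1/(2D)$ there. By concavity,
$$-\psi(Y)+C_0P(Y)\le-\eta_*\qquad\text{for all }Y. \tag{31}$$
Fix $Y_1\ge2C_0+1$ with $1/D+2C_0\psi(Y_1/2)\le-2$. Note that $v^2=1+2Y/(k\mu)$ and $k\mu\to\infty$.

Let $Y\le Y_1$. Then $v\to1$, and Lemmas 1 and 2 give $\kappa=k+o(k)$ and $A^2/(Nk)-Y\to0$ in every $L^p$. Hence $\|\mathbf u\|^2/N-1$ is $O_*(k)$ and has mean $k(Y-1)+o(k)$. It follows that $\Theta=O_*(k)$ and $\mathrm E\Theta=-k\psi(Y)+o(k)$. Since $\Theta\ge-1/D$, one has $\mathrm e^{-2\Theta}=1-2\Theta+O_*(k^2)$. Lemma 3(i) and (31) give
$$\mathrm E[\Theta+C_0(Y'-Y)]\le-\eta_*k+o(k).$$

Let $Y>Y_1$. From $\Theta\le(\|\mathbf u\|^2/E_\chi^2-1)/(2D)$ and $\mathrm EA^2\le(1+o(1))NkY$, one gets $\mathrm E\Theta\le kY/D$. Define $\tilde\Theta\le\Theta$ by replacing $A^2$ with $\min(A^2,NkY_1/2)$ in $\|\mathbf u\|^2=A^2+B^2$. Since $Y/v^2\ge Y_1-o(1)$, Lemma 2 shows that the minimum equals $NkY_1/2$ with probability $1-o(1)$. As before, $\tilde\Theta=O_*(k)$ and $\mathrm E\tilde\Theta\ge-k\psi(Y_1/2)-o(k)$. Therefore
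$$\mathrm E[\Theta+C_0(Y'-Y)]\le kY\big(1/D+2C_0\psi(Y_1/2)+o(1)\big)+2C_0k\le-k .$$
Lemma 3(ii) completes the proof. $\square$

For $\beta=0$ and $D\to0$, (30) gives $\eta_*\to\frac12$. For $D=1$ and $\beta\to\infty$, it gives $\eta_*\to1$. This completes parts (a) and (b) of Theorem 1.

The coefficient in (16) is also sharp at $c=1$. For the enlarged target, the argument of Sec. 3.1 gives $\rho_\infty\le\frac12+\beta+o(1)$. For $D\to0$, (30) gives $\eta_*\to\frac12+\beta/(1+2\beta)$. The two values agree to first order in $\beta$.

## 4 Mutative Self-Adaptation

Under $\sigma$SA, one selection step has to reduce both the distance and the mutation strength. By (14), a larger learning parameter helps the second task at the expense of the first. This trade-off is evaluated first for the standard operators and then for general sampling distributions.

**Proposition 4.** *Assume (5) and put $t=\tau\sqrt N$. Both operators (3) satisfy*
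$$\rho_\infty\le\frac{\min(1,t^2)}{\sqrt{1+2t^2}}+o(1), \tag{32}$$
*uniformly in $\tau\in(0,1]$ and the start. For fixed $t\in(0,1)$, the log-normal operator guarantees every efficiency below $t^2/\sqrt{1+2t^2}$.*

*Proof.* For (32), pass to a subsequence on which $t$ converges in $[0,\infty]$. Lemma 1(iii), Lemma 2, and (14) give $\mathrm E\delta\le k/\sqrt{1+2t^2}+o(k)$ in every state. If the limit of $t$ is finite, they also give $-\mathrm E\Theta\le kt^2/\sqrt{1+2t^2}+o(k)$. Together with (12), this proves (32).

Now fix $t\in(0,1)$ and let $\xi=\mathrm e^{\tau n}$. Gaussian integration by parts in $n$ and in $\mathbf z$ gives
$$\mathrm E[n\,f(\xi\mathbf z)]=\tau\,\mathrm E[(\|\mathbf z\|^2-N)f(\xi\mathbf z)].$$
This holds for smooth compactly supported $f$, and hence for indicators. With (9), it follows that
$$\mathrm E\langle n\rangle=\tau\big(\mathrm E\langle z_1^2\rangle-1-(N-1)\kappa\big).$$
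Inserting this into the expansion $\langle\xi\rangle^{-2}=1-2\tau\langle n\rangle-\tau^2\langle n^2\rangle+3\tau^2\langle n\rangle^2+O_*(\tau^3)$ yields
$$\mathrm E\,\mathrm e^{-2\Theta}\le1+2t^2\kappa-\tau^2\,\mathrm E\big[2\langle z_1^2\rangle-2+\langle n^2\rangle-3\langle n\rangle^2\big]+O(\tau^3). \tag{33}$$

By Lemma 2, $\kappa$ has order $k/v$. Along sequences with bounded $v$, the last two terms of (33) are thus $o(\kappa)$.

Along sequences with $v\to\infty$, (15) applies with $f=-z_1$. It gives $\mathrm E\langle n^2\rangle\to1$ and $\mathrm E[n\mid\mathcal B]\to0$ in $L^2$. The conditional variance of $\langle n\rangle$ is at most $1/(\mu U)$, so $\mathrm E[\langle n\rangle^2]\to0$. With $\phi$ the standard normal density, the expectation on the right of (33) therefore tends to
$$2\,\mathrm E[z_1^2\mid z_1\ge x_\vartheta]-1=1+2x_\vartheta\phi(x_\vartheta)/\vartheta .$$
This limit is positive, since $|x|\phi(x)<\frac14$ for all $x$, and $x_\vartheta<0$ implies $\vartheta>\frac12$. So the last two terms of (33) eventually have a negative sum.

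Combining the two cases with Lemma 3(i) shows that, for all large $N$ and all $a$,
$$\mathrm EY'-Y\le2k-(1-t^2)\kappa Y .$$
Fix $\varepsilon\in(0,1)$. If $a\le\varepsilon\sqrt N$, then $\Psi(v)\ge\Psi(1)-\varepsilon$ by (14). If $a>\varepsilon\sqrt N$, then $\kappa Y/k=\kappa a^2\mu/N\to\infty$ uniformly, by (5). In both cases, Lemma 2 gives
$$\mathrm E[\Theta+\varepsilon(Y'-Y)]\le-(\Psi(1)-4\varepsilon)k$$
for large $N$. Lemma 3(ii) completes the proof. $\square$

The leading term of (32) is largest at $t=1$, where it equals $1/\sqrt3$. For $\tau=1/\sqrt{2N}$ and $\tau=1/\sqrt{8N}$, the limiting log-normal efficiencies are about $0.35$ and $0.11$. The progress rates measured in [OB24a, Fig. 1] at $N=\mu=100$ correspond to about $0.31$ and $0.10$.

For non-normal $w$, the functions $F$ and $\Psi$ need not be proportional. They are nevertheless linked by the following identity.

**Lemma 4.** *For every law of $w$ in (4), let $\mathcal H(v)=(v^2F(v)+2\Psi(v))/\sqrt{v^2+2}$. Then*
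$$\frac{\mathrm d\mathcal H}{\mathrm dv}=\frac{2v\,(F(v)-\Psi(v))}{(v^2+2)^{3/2}},\qquad \lim_{v\to\infty}\mathcal H(v)=1. \tag{34}$$
*In particular, if $\Psi\le F$ on $[v_*,\infty)$ for some $v_*\ge1$, then $\Psi\le1/\sqrt3$ on this interval.*

*Proof.* By (13), $v^2F+2\Psi$ is the maximum of $-\mathrm E[w+vn\mid\mathcal S]/c_\vartheta$ over all events $\mathcal S$ of probability $\vartheta$, attained at $\mathcal S_v$. As a maximum of affine functions of $v$, it is convex and has the subgradient $vF(v)$. This subgradient is continuous, so it is the derivative. The quotient rule gives the formula in (34). The limit follows from $vF(v)\to1$ and the boundedness of $\Psi$.

If $\Psi\le F$ on $[v_*,\infty)$, then $\mathcal H$ is nondecreasing there. Hence $\sqrt{v^2+2}\,\Psi(v)\le\mathcal H(v)\le1$. $\square$

An operator that reduces $\sigma$ faster than $k/\sqrt3$ in some state must therefore have a range in which $\sigma$ falls faster than $R$. Such a range acts as a barrier that keeps a small mutation strength from recovering.

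**Theorem 5.** *Assume (5). For every operator (4) and every $\varepsilon>0$, there is a start with $\sigma_0N/R_0$ of order $\sqrt N$ such that, for every fixed $p\ge1$ and $G=\lceil N^p\rceil$,*
$$\rho_G\le1/\sqrt3+\varepsilon+o(1).$$

*Proof.* Let $\mathcal T=\{v\ge1:\Psi(v)>F(v)\}$. If $\mathcal T$ is empty, Lemma 4 gives $\Psi\le1/\sqrt3$ everywhere. The claim then follows from Lemma 2 and (12), since $\ln(R_0/\sigma_0)+\ln\mu=O(\ln N)$.

Otherwise there is an interval $[v_1,v_2]\subset\mathcal T$ with $1<v_1<v_2$ such that
$$F\le1/\sqrt3\ \text{ on }[v_1,\infty)\qquad\text{or}\qquad\Psi\le1/\sqrt3+\varepsilon\ \text{ on }[v_1,\infty). \tag{35}$$
If $\mathcal T$ is unbounded, take $v_1\ge\sqrt3$ and use $F\le1/v$. If $\mathcal T$ is bounded, apply Lemma 4 with $v_*=\sup\mathcal T$. By continuity, the second alternative holds for an interval close enough to $v_*$.

Start the ES at $v=v_2$. It is shown next that, with probability $1-o(1)$, it keeps $v\ge v_1$ for $G$ generations.

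As long as $v\ge v_1$, one has $\ell=O(1/\mu)=o(k)$. By (11) and Lemma 2, the increment $-\delta-\Theta$ of $\ln a$ is $O_*(k)$ and has conditional mean $k(\Psi(v)-F(v))+o(k)$. On $[v_1,v_2]$, this mean is at least $\varepsilon_0k$ for some constant $\varepsilon_0>0$.

Stop the process when $v<v_1$, and let $G_1=\lceil N^{1/4}\rceil$. By Burkholder's inequality, a sum of $G_1$ consecutive centered increments is $O_*(k\sqrt{G_1})$. Markov's inequality with a high moment and a union bound show that, with probability $1-o(1)$, two bounds hold up to time $G$:

- Every increment has modulus at most $kN^{1/10}$.
- Every sum of $G_1$ consecutive centered increments has modulus at most $\varepsilon_0kG_1/2$.

Suppose that these bounds hold and that $v$ falls below $v_1$. Consider the last earlier time with $v\ge v_2$. After one further step, all steps until the exit begin in $[v_1,v_2]$. Divide these steps into blocks of length $G_1$. Each complete block increases $\ln a$. The total decrease of $\ln a$ is therefore at most $(G_1+1)kN^{1/10}=o(1)$. This is a contradiction, because passing from $v_2$ to $v_1$ changes $\ln a$ by a fixed amount.

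In every state, $\mathrm E\delta$ and $-\mathrm E\Theta$ are at most $O(k)$. The event of an exit thus contributes only $o(k)$ per generation. In the first case of (35), Lemmas 1 and 2 give $\mathrm E\delta_g\le k/\sqrt3+o(k)$ for all $g<G$. In the second case, they give $-\mathrm E\Theta_g\le(1/\sqrt3+\varepsilon)k+o(k)$, and (12) applies as above. $\square$

If an operator (4) satisfies (7), then $\rho_G\ge\eta-o(1)$ for $G=\lceil N^{|C|+1}\rceil$. Theorem 5 forces $\eta\le1/\sqrt3$. Together with Proposition 4, this proves Theorem 1(c).

## 5 Conclusion

The best efficiencies of the two standard adaptation methods were determined for large populations on the high-dimensional sphere. They are $1/2$ for the CSA with $c\ge1/N$ and $1/\sqrt3$ for the standard $\sigma$SA with $\tau\le1$. The advantage of self-adaptation observed in [OB24a] thus survives optimal tuning of both methods, where it amounts to the factor $2/\sqrt3$.

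The two limits have different causes. The CSA steers the path toward its length under random selection, whereas Theorem 2 shows that exceeding half of the ideal speed requires a longer path. A slightly larger target length removes this obstacle. For the $\sigma$SA, changing the sampling distribution within the class (4) cannot improve the guarantee. Log-normal sampling with $\tau$ just below $1/\sqrt N$ comes arbitrarily close to the best value.

All statements concern the expected logarithmic distance under (5). Cumulation constants below $1/N$ and weighted recombination are not covered. For the operators (4), the bound is a worst case over the initial mutation strength on polynomial time horizons, so faster runs from favorable starts are not excluded.
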